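\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\us}{\underline s}

\title{A Short Proof of the Two-Moment Dichotomy\\ for Regular Scoring Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{feffer} studies regular first-score auctions between two sellers with private marginal and fixed costs. His main theorem says that if equilibrium bids are differentiable functions of finitely many moments of the type distribution, then two moments suffice. This paper gives a short proof. Along a segment of priors concentrated near two types, incentive constraints and the intermediate value theorem force the auction to be a relabeled first-price auction, whose bids are a ratio of two moments. The proof needs only continuity where the original needs differentiability. A separate argument removes continuity as well, provided that the winner's profit has a nonzero derivative in his score, as the original regularity assumption presupposes.
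\end{abstract}

\section{Introduction}

How much must a seller know about his industry in order to bid well? In a symmetric first-price auction with two bidders, he needs two numbers: the probability that his rival is weaker, and the rival's mean cost in that event. Procurement auctions often rank offers by a score that combines price and quality, and sellers then differ along more than one dimension. Which rivals are weaker may now depend on the type distribution itself. One might expect some scoring rules to call for three numbers, others for four, and so on.

\citet[Theorem 1]{feffer} shows that this does not happen. With two sellers and additively separable costs, and under regularity and differentiability assumptions, either two moments of the type distribution determine each type's bid or no finite number of moments do. His proof first derives a bidding formula for general scoring rules from first-order conditions. It then differentiates bids with respect to the prior, and uses the equilibrium differential equation and a perturbation of the sets of tied types to describe that derivative. Finally, a rank computation shows that finitely many moments cannot follow a ranking of types that moves with the prior.

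\textbf{Results.} I prove the same theorem without any of these steps. The starting point is that a continuous function of finitely many moments varies continuously along any line segment of priors. This fact alone determines the form of the auction. I apply it to priors that mix the weakest type with one other type. As the mixing weight changes, the bid of a third, stronger type must pass through a whole interval of scores, and at each of them an incentive constraint restricts the scoring rule. Together these restrictions say that all sellers have the same cost of raising their score, up to a scale factor. I call this property \textit{separability}. A separable auction is a first-price auction in different units, so two moments suffice.

This proves Theorem \ref{thm:main}. It takes the existence of equilibrium as given, as Feffer does, and is otherwise self-contained. It does not use uniqueness of equilibrium or differentiability of bids in types. Theorem \ref{thm:arbitrary}, which is not needed for the main proof, extends the dichotomy to bids that are arbitrary functions of the moments. It requires the winner's profit to have a nonzero derivative in his score.

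\textbf{Related literature.} The model, the dichotomy, and the description of bids by a conditional expectation are due to \citet{feffer}.\footnote{Another version circulates under the title ``Belief Precision and Simplicity in Scoring Auctions.'' I have seen only its abstract. All comparisons and numbered references here are to the arXiv version.} The closest precedent for my argument is the proof of his Theorem 2. There he concentrates the prior to identify the ranking of types, once that ranking is known to be independent of the prior. I use concentrated priors to prove the dichotomy itself.

Treating a scoring auction as an auction in scores goes back to \citet{che} and \citet{ac08}, and to \citet{hhnt} for general rules. My payoff bounds are approximate versions of the equilibrium payoffs in the two-type auction of \citet{mr85}. The derivation of first-price bids is the envelope argument of \citet{myerson} and \citet{rs81}. Relabelings of types and actions, such as the one that separability provides, are studied in general by \citet{ft26}. The proof of Theorem \ref{thm:arbitrary} uses a linear dependence among the moments of bump densities. This is the argument behind Radon's lemma, and \citet{df18} use a similar device to study elicitation of the mode.

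\section{Model}

\subsection{The Designer}

A buyer procures one good. A contract is a price and a quality, $(p,q)\in\mathcal C:=\mathbb R_+\times[0,1]$. She announces a \textbf{scoring rule} $\Phi:\mathcal C\to\mathbb R$, which is smooth, strictly decreasing in $p$, and strictly increasing in $q$. In the \textbf{first-score auction}, each seller offers a contract, and the offer with the highest score is carried out.

\subsection{Participants}

There are two sellers. A seller of type $\theta=(m,f)$ produces quality $q$ at cost $mq^\eta+f$, where $\eta\ge1$. Types lie in a nondegenerate rectangle $\Theta=[\underline m,\bar m]\times[\underline f,\bar f]\subset\mathbb R^2_{++}$. They are drawn independently from a prior $g$ in $\G$, the set of strictly positive densities on $\Theta$. The largest profit from winning with a score $s\in\operatorname{Im}\Phi$ is
\[
u(s,\theta)=w(s,m)-f,\qquad\text{where}\quad w(s,m)=\max\{p-mq^\eta:\Phi(p,q)=s\}.
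\]

\begin{assumption}[Regularity]\label{as:reg}
\leavevmode
\begin{enumerate}[(a)]
\item The maximum $w(s,m)$ is strictly decreasing in $s$. It is attained at a unique contract $c(s,m)$, which has positive quality and is continuous in $(s,m)$.
\item At each $g\in\G$ there is a symmetric pure-strategy equilibrium in which every type best responds and the distribution of scores has no atoms.
\end{enumerate}
\end{assumption}

These are the only consequences of Feffer's regularity assumption that the main proof uses, and I maintain them throughout. He requires the price $P(s,q)$ that attains score $s$ at quality $q$ to be finite, and he imposes curvature and endpoint conditions that make the optimal quality unique and interior.\footnote{As printed, those conditions have the sign of $P$ reversed: they ask for $P_q(s,0)<-\bar m$, although $P$ increases in $q$. I read them as conditions on $-P$, so that $P$ is strictly concave in $q$, with $P_q(s,0)>\bar m$ and $P_q(s,1)<\underline m$.} Then $c$ is continuous by the maximum theorem, and $w$ decreases in $s$ because $P$ does. For part (b), he works with a unique equilibrium whose scores have a density, following \citet{hhnt}.

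The \textbf{break-even score} $b(\theta)=\max_q\Phi(mq^\eta+f,q)$ is continuous in $\theta$ and is the unique zero of $u(\cdot,\theta)$. Since optimal quality is positive, both $u$ and $b$ are strictly decreasing in $m$ and in $f$. The weakest type is thus $\bar\theta=(\bar m,\bar f)$, and I write $\us=b(\bar\theta)$. Distance between types is $|\theta-\theta'|=|m-m'|+|f-f'|$. Since $q\le 1$, the function $u(s,\cdot)$ is $1$-Lipschitz.

\subsection{Solution Concept}

For each $g$, fix an equilibrium as in Assumption \ref{as:reg}(b). Let $s^*(\theta,g)$ be the score that type $\theta$ bids, and let $H$ be the distribution function of scores. Suppressing $g$, the winning probability and the payoff of type $\theta$ are
\[
X(\theta)=H(s^*(\theta)),\qquad U(\theta)=X(\theta)\,u(s^*(\theta),\theta)=\max_s H(s)\,u(s,\theta).
\]
In particular, $U$ is nonnegative and $1$-Lipschitz. A type with $X(\theta)>0$ offers the contract $c(s^*(\theta),m)$. The weakest type turns out never to win, so he is indifferent among losing bids. As in \citet{feffer}, he is taken to offer his break-even contract $c(\us,\bar m)$.

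\begin{definition}
A \textbf{moment} is a map $M(g)=\E_{\tau\sim g}[\zeta(\tau)]$ with $\zeta:\Theta\to\mathbb R$ bounded and measurable. The auction is \textbf{implemented in $n$-moment strategies} if each type $\theta$ has moments $M^1_\theta,\dots,M^n_\theta$ and a function $\varphi_\theta:\mathbb R^n\to\mathcal C$ such that his equilibrium contract at every $g\in\G$ is
\[
\varphi_\theta\big(M^1_\theta(g),\dots,M^n_\theta(g)\big).
\]
The strategies are \textbf{continuous} (\textbf{differentiable}) if each $\varphi_\theta$ is continuous (differentiable) at every attainable vector of moments.
\end{definition}

Feffer's Assumption 2(a) restricts attention to differentiable strategies.

\section{Characterization}

The differentiable case of the following statement is Theorem 1 of \citet{feffer}.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:reg}, a first-score auction that is implemented in continuous $n$-moment strategies for some $n<\infty$ is implemented in continuous $2$-moment strategies. The same holds with ``differentiable'' in place of ``continuous.''
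\end{theorem}

Section \ref{sub:suff} defines separability and shows that it yields $2$-moment strategies. Section \ref{sub:nec} shows that continuity in the prior implies separability, which completes the proof. Section \ref{sub:test} applies the resulting test.

\subsection{First-Score Strategizing}\label{sub:suff}

I use two elementary facts about equilibrium.

\begin{lemma}\label{lem:basic}
At every $g\in\G$:
\begin{enumerate}[(a)]
\item $X(\tau)$ is uniformly distributed on $[0,1]$ when $\tau\sim g$.
\item $X(\bar\theta)=0$, and every other type has $U(\theta)>0$ and $\us<s^*(\theta)<b(\theta)$.
\end{enumerate}
\end{lemma}

Bidding therefore starts at $\us$. Let
\[
d(s,m)=w(\us,m)-w(s,m)
\]
be the profit that a winner gives up by raising his score from $\us$ to $s$, and let $D(s)=d(s,\underline m)$. The function $D$ is continuous and strictly increasing, with $D(\us)=0$.

\begin{definition}
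The scoring rule is \textbf{separable} if there are numbers $k(m)>0$ such that
\[
d(s,m)=k(m)\,D(s)\qquad\text{whenever }\us\le s\le b(m,\underline f).
\]
\end{definition}

Under a separable rule, type $\theta$ behaves like a bidder in a first-price auction who has value $v(\theta):=D(b(\theta))$ and bids $D(s)$. The usual formula then applies.

\begin{proposition}\label{prop:suff}
If the scoring rule is separable, then for all $g\in\G$ and $\theta\ne\bar\theta$,
\begin{equation}\label{eq:bid}
D(s^*(\theta,g))=\frac{\E_{\tau\sim g}\big[v(\tau)\,\mathbb I_{v(\tau)\le v(\theta)}\big]}{\E_{\tau\sim g}\big[\mathbb I_{v(\tau)\le v(\theta)}\big]}.
\end{equation}
Hence the auction is implemented in continuous $2$-moment strategies.
\end{proposition}

\subsection{Equilibrium Structure and Continuity}\label{sub:nec}

Say that \textbf{bids are continuous along segments} if $t\mapsto s^*(\theta,(1-t)g_0+tg_1)$ is continuous on $[0,1]$ for all $\theta\in\Theta$ and $g_0,g_1\in\G$.

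\begin{proposition}\label{prop:nec}
If bids are continuous along segments, then for all types $\tau$ and $\theta$,
\begin{equation}\label{eq:key}
\frac{u(s,\tau)}{u(s,\theta)}\le\frac{u(\us,\tau)}{u(\us,\theta)}\qquad\text{whenever }\us<s<b(\tau)<b(\theta).
\end{equation}
\end{proposition}

To see the idea, suppose that the opponent has type $\bar\theta$ with probability $t$ and type $\tau$ otherwise. Competition holds $\tau$ down to the payoff $t\,u(\us,\tau)$ that he gets from barely outbidding $\bar\theta$. The same bid guarantees $t\,u(\us,\theta)$ to $\theta$. Since $\tau$ could copy $\theta$'s score, \eqref{eq:key} must hold at whichever score $\theta$ bids. As $t$ goes from $0$ to $1$, that score moves from $b(\tau)$ to $\us$, and by continuity it visits every score in between. The proof in Appendix \ref{app:nec} replaces the two point masses by densities in $\G$.

For two types with the same break-even score, \eqref{eq:key} holds in both directions by a limiting argument. Their costs of raising the score are therefore proportional.

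\begin{lemma}\label{lem:sep}
If \eqref{eq:key} holds for all $\tau$ and $\theta$, then the scoring rule is separable.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Moments are affine in $g$, so continuous $n$-moment strategies make bids continuous along segments. By Proposition \ref{prop:nec} and Lemma \ref{lem:sep}, the rule is separable. Proposition \ref{prop:suff} then gives continuous $2$-moment strategies.

It remains to check that differentiability carries over. Type $\theta\neq\bar\theta$ offers the contract $\gamma(y):=c(D^{-1}(y),m)$, where $y$ is the ratio in \eqref{eq:bid}. Fix $g$ and let $h(\tau)=(v(\tau)-y)\,\mathbb I_{v(\tau)\le v(\theta)}$. This function is bounded and has mean zero, so $(1+th)g\in\G$ for small $|t|$. Along this line of priors, the denominator in \eqref{eq:bid} is constant, and the numerator is affine in $t$ with slope $\E_g[h^2]>0$. If the $n$-moment strategies are differentiable, then the contract is differentiable in $t$. Hence $\gamma$ is differentiable at $y$.
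\end{proof}

\subsection{Testing for Two-Moment Strategies}\label{sub:test}

The implications in the proof form a cycle, which gives a test stated in terms of primitives.

\begin{corollary}
Under Assumption \ref{as:reg}, the following are equivalent:
\begin{enumerate}[(a)]
\item The auction is implemented in continuous $n$-moment strategies for some $n<\infty$.
\item Bids are continuous along segments.
\item The scoring rule is separable.
\end{enumerate}
\end{corollary}

The following examples take optimal quality to be interior at the relevant scores. The first two agree with Corollary 2 of \citet{feffer}.
\begin{enumerate}
\item A quasilinear rule $\Phi=\phi(q)-p$ has $d(s,m)=s-\us$, so it is separable.
\item For $\Phi=-p/q$ and $\eta>1$, the function $w(s,m)$ is a constant multiple of $(-s)^{\eta/(\eta-1)}m^{-1/(\eta-1)}$, so the rule is separable.
\item For $\Phi=-p/(1+q)$ and $\eta=2$, we have $d(s,m)=(s-\us)\big(1-\frac{s+\us}{4m}\big)$, so the rule is not separable.
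\end{enumerate}

\section{Discussion}\label{sec:disc}

\textbf{Equilibrium invariance.} The original proof passes through the property that the equilibrium ranking of types is the same at all priors. Here that property is a by-product. Since $g>0$, the right side of \eqref{eq:bid} is strictly increasing in $v(\theta)$. A separable auction therefore always ranks types by their break-even scores.

\textbf{Discontinuous strategies.} Under a rule that is not separable, some type's bid is discontinuous in the prior. This leaves open whether finitely many moments could suffice if $\varphi_\theta$ were allowed to be discontinuous. They cannot, under a condition that is implicit in Feffer's Assumption 1(a), which divides by $\partial u/\partial s$.

\begin{theorem}\label{thm:arbitrary}
Suppose that Assumption \ref{as:reg} holds and that $\partial w/\partial s$ exists and is nonzero. If the auction is implemented in $n$-moment strategies for some $n<\infty$, with no restriction on the functions $\varphi_\theta$, then the scoring rule is separable and two moments suffice.
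\end{theorem}

\begin{thebibliography}{9}

\bibitem[Asker and Cantillon(2008)]{ac08}
John Asker and Estelle Cantillon.
\newblock Properties of scoring auctions.
\newblock \emph{RAND Journal of Economics}, 39(1):69--85, 2008.

\bibitem[Che(1993)]{che}
Yeon-Koo Che.
\newblock Design competition through multidimensional auctions.
\newblock \emph{RAND Journal of Economics}, 24(4):668--680, 1993.

\bibitem[Dearborn and Frongillo(2018)]{df18}
Krisztina Dearborn and Rafael Frongillo.
\newblock On the indirect elicitability of the mode and modal interval.
\newblock arXiv:1804.07742, 2018.

\bibitem[Feffer(2024)]{feffer}
Joseph Feffer.
\newblock Scoring auctions with coarse beliefs.
\newblock arXiv:2410.06150, 2024.

\bibitem[Feffer and Tokarski(2026)]{ft26}
Joseph Feffer and Filip Tokarski.
\newblock Strategically analogous mechanisms.
\newblock arXiv:2605.12802, 2026.

\bibitem[Hanazono et~al.(2016)]{hhnt}
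Makoto Hanazono, Yohsuke Hirose, Jun Nakabayashi, and Masanori Tsuruoka.
\newblock Theory, identification, and estimation for scoring auctions.
\newblock Working paper, 2016.

\bibitem[Maskin and Riley(1985)]{mr85}
Eric Maskin and John Riley.
\newblock Auction theory with private values.
\newblock \emph{American Economic Review}, 75(2):150--155, 1985.

\bibitem[Myerson(1981)]{myerson}
Roger Myerson.
\newblock Optimal auction design.
\newblock \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[Riley and Samuelson(1981)]{rs81}
John Riley and William Samuelson.
\newblock Optimal auctions.
\newblock \emph{American Economic Review}, 71(3):381--392, 1981.

\end{thebibliography}

\appendix

\section{Proofs from Section \ref{sub:suff}}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Part (a) holds because $H$ is continuous.

For (b), let $\theta\neq\bar\theta$ offer quality $q$ and let $\bar\theta$ offer quality $\bar q$. Each could submit the other's contract, so
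\[
X(\bar\theta)\big[(\bar m-m)\bar q^{\,\eta}+\bar f-f\big]\le U(\theta)-U(\bar\theta)\le X(\theta)\big[(\bar m-m)q^\eta+\bar f-f\big].
\]
Since $q,\bar q\le1$, this gives $X(\theta)\ge X(\bar\theta)\,\bar q^{\,\eta}$. If $X(\bar\theta)$ were positive, $\bar q$ would be positive too, and $X$ would be bounded away from zero, contrary to (a). Thus $X(\bar\theta)=U(\bar\theta)=0$. Type $\bar\theta$ would profit from winning with any score below $\us$, so $H$ vanishes below $\us$, and $H(\us)=0$ by continuity.

Almost every type has $X>0$ and so bids at most his break-even score. For $s>\us$, the types with break-even score below $s$ have positive mass, so $H(s)>0$. Hence the scores that give $\theta\ne\bar\theta$ a positive payoff are exactly those in the nonempty interval $(\us,b(\theta))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:suff}]
For $\us\le s\le b(\theta)$, separability gives
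\[
u(s,\theta)=d(b(\theta),m)-d(s,m)=k(m)\big(v(\theta)-D(s)\big).
\]
For $s>b(\theta)$, the last expression is negative. So at $x=v(\theta)$, the score $s^*(\theta)$ attains the supremum in
\[
V(x):=\sup_{s\ge\us}H(s)\big(x-D(s)\big).
\]
The function $V$ is convex, $V(0)=0$, and $X(\theta)$ is a subgradient of $V$ at $v(\theta)$. In particular, $v(\tau)<v(\theta)$ implies $X(\tau)\le X(\theta)$.

Let $F$ be the distribution function of $v(\tau)$ for $\tau\sim g$. It is continuous because $v$ is strictly decreasing in the fixed cost. By Lemma \ref{lem:basic}(a),
\[
F(v(\theta))\le\Prob[X(\tau)\le X(\theta)]=X(\theta)=\Prob[X(\tau)<X(\theta)]\le F(v(\theta)).
\]
Thus $X=F\circ v$, and $F(x)$ is a subgradient of $V$ at each $x$ in the interval $v(\Theta)$, whose left endpoint is $0$. Integrating,
\[
F(v(\theta))\big(v(\theta)-D(s^*(\theta))\big)=V(v(\theta))=\int_0^{v(\theta)}F(x)\,dx=\E\big[(v(\theta)-v(\tau))^+\big].
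\]
For $\theta\ne\bar\theta$ we have $F(v(\theta))=X(\theta)>0$, and rearranging gives \eqref{eq:bid}.

The function $v$ is bounded and does not depend on $g$, so the right side of \eqref{eq:bid} is a ratio $y$ of two moments. Type $\theta\neq\bar\theta$ offers $c(D^{-1}(y),m)$, which is continuous in $y$. Type $\bar\theta$ offers a fixed contract.
\end{proof}

\section{Proofs from Section \ref{sub:nec}}\label{app:nec}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Fix $\us<s<b(\tau)<b(\theta)$. Let $r=u(\cdot,\tau)/u(\cdot,\theta)$ on $[\us,b(\theta))$, and let $a=u(b(\tau),\theta)>0$. Given $\ep>0$, choose $g_0,g_1\in\G$ that put mass at least $1-\ep$ within distance $\ep$ of $\tau$ and of $\bar\theta$, respectively. At the prior $(1-t)g_0+tg_1$, let $U_t$ denote payoffs and let $s_t$ be the score of $\theta$. Below, $o(1)$ vanishes as $\ep\to0$, uniformly in $t\in[0,1]$.

The types farther than $\ep$ from $\tau$ have mass at most $t+\ep$. By Lemma \ref{lem:basic}(a), some type within $\ep$ of $\tau$ therefore wins with probability at most $t+2\ep$. He bids at least $\us$, and $u$ and $U_t$ are $1$-Lipschitz in the type, so
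\begin{equation}\label{eq:upper}
U_t(\tau)\le t\,u(\us,\tau)+o(1).
\end{equation}
No type bids above his break-even score. Hence some score $\us+o(1)$ wins with probability at least $t-\ep$, and some score $b(\tau)+o(1)$ wins with probability at least $1-\ep$. This gives
\begin{equation}\label{eq:lower}
U_t(\theta)\ge\max\{t\,u(\us,\theta),\,a\}-o(1).
\end{equation}
Finally, $\tau$ could bid $s_t$, so $U_t(\tau)\ge r(s_t)\,U_t(\theta)$. Combining this with \eqref{eq:upper} and \eqref{eq:lower},
\begin{equation}\label{eq:ratio}
r(s_t)\le\frac{t\,u(\us,\tau)}{\max\{t\,u(\us,\theta),\,a\}}+o(1)\le r(\us)+o(1).
\end{equation}

Take $\ep$ small. At $t=0$, the first inequality in \eqref{eq:ratio} reads $r(s_0)\le o(1)$. Since $r$ is bounded away from zero on $[\us,s]$, we get $s_0>s$. At $t=1$, \eqref{eq:lower} gives
\[
u(s_1,\theta)\ge U_1(\theta)\ge u(\us,\theta)-o(1)>u(s,\theta),
\]
so $s_1<s$. By the intermediate value theorem, $s_t=s$ for some $t$. Then \eqref{eq:ratio} gives $r(s)\le r(\us)+o(1)$, and letting $\ep\to0$ proves \eqref{eq:key}.
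\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
Suppose that $\theta=(m,f)$ and $\theta'=(m',f')$ have the same break-even score $\hat s$, and that $f,f'\in(\underline f,\bar f)$. Lowering either fixed cost slightly makes that type the stronger one. Applying \eqref{eq:key} in each case and passing to the limit gives
\[
\frac{u(s,\theta)}{u(\us,\theta)}=\frac{u(s,\theta')}{u(\us,\theta')}\qquad\text{for }\us<s<\hat s.
\]
Subtracting both sides from $1$ shows that $d(\cdot,m)$ and $d(\cdot,m')$ are proportional on $(\us,\hat s)$.

Now fix $\us<s'<s$ and let $J=\{m:b(m,\underline f)>s\}$. If nonempty, this is an interval containing $\underline m$. Given $m\in J$, pick $f\in(\underline f,\bar f)$ with $\hat s:=b(m,f)>s$. For $m'$ near $m$, the fixed cost $f'=w(\hat s,m')$ lies in $(\underline f,\bar f)$ and satisfies $b(m',f')=\hat s$. By the previous paragraph, $d(s',m)/d(s,m)$ is locally constant in $m\in J$. It therefore equals its value at $\underline m$, which is $D(s')/D(s)$.

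Thus, for each $m$, the positive ratio $d(s,m)/D(s)$ is constant over $s\in(\us,b(m,\underline f))$. Call it $k(m)$. The identity $d(s,m)=k(m)D(s)$ extends to the endpoints by continuity.
\end{proof}

\section{Proof from Section \ref{sec:disc}}

This appendix is not used in the proof of Theorem \ref{thm:main}.

\begin{proof}[Proof of Theorem \ref{thm:arbitrary}]
By Lemma \ref{lem:sep} and Proposition \ref{prop:suff}, it suffices to prove \eqref{eq:key}. Suppose that it fails for $\tau$ and $\theta=(m,f)$. For $\theta'$ near $\theta$, define $r(s,\theta')=u(s,\tau)/u(s,\theta')$ on $I=[\us,b(\tau)]$.

Choose $n+2$ distinct types $\theta_i=(m,f_i)$ so close to $\theta$ that $b(\theta_i)>b(\tau)$ and \eqref{eq:key} fails for $\tau$ and $\theta_i$. Then neither endpoint of $I$ maximizes $r(\cdot,\theta_i)$. Writing $u_1$ and $w_1$ for derivatives in $s$, any maximizer satisfies
\[
u_1(s,\tau)\,\big(w(s,m)-f_i\big)=u(s,\tau)\,w_1(s,m).
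\]
Since $u_1\ne0$, this equation determines $f_i$ from $s$. So no two of the functions $r(\cdot,\theta_i)$ share a maximizer.

Fix a maximizer $s_i$ for each $i$. Let $B_i$ and $\bar B$ be the closed $\ep$-balls in $\Theta$ around $\theta_i$ and $\bar\theta$. Take $\ep$ small enough that $b<\min_i s_i$ on $\bar B$, and that the intervals $b(B_i)$ are disjoint and lie strictly above $b(\tau)$. Let $\beta_i$ be the uniform density on $B_i$, and let $g_1\in\G$ put mass at least $1-\ep$ on $\bar B$.

\medskip
\noindent\textit{Claim.} Let $\beta$ be a mixture of the $\beta_j$. Among the indices with positive weight, let $i$ be the one with the highest fixed cost. For all sufficiently small $t>0$, the score $\sigma$ that $\tau$ bids at the prior $(1-t)\beta+tg_1\in\G$ satisfies
\[
r(\sigma,\theta_i)\ge r(s_i,\theta_i)-o(1),
\]
where $o(1)$ vanishes as $\ep\to0$ and does not depend on $\beta$ or $t$.
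\medskip

To prove the claim, hold $\ep$ and $\beta$ fixed. The score $s_i$ beats all of $\bar B$, so $H(s_i)\ge(1-\ep)t$. By Lemma \ref{lem:basic}, some type in the support of $\beta$ has $X\le2t$ and so earns $O(t)$. His profit from winning with $s_i$ is bounded away from zero, so $H(s_i)=O(t)$.

For small $t$, the types with $H(s_i)<X\le H(s_i)+2\ep t$ therefore have mass $2\ep t$. They bid above $s_i$, so none lies in $\bar B$. The mass outside both $\bar B$ and the support of $\beta$ is at most $\ep t$. Hence one of these types, say $\theta'$, lies in the support of $\beta$, and he earns $O(t)$. Every type in that support outside $B_i$ can earn an amount bounded away from zero as $t\to0$, by bidding $\max_{B_i}b$. So $\theta'\in B_i$ for small $t$.

The incentive constraints of $\tau$ and $\theta'$ give
\begin{align*}
H(\sigma)\,u(\sigma,\tau)&\ge H(s_i)\,u(s_i,\tau),\\
H(\sigma)\,u(\sigma,\theta')&\le U(\theta')\le\big(H(s_i)+2\ep t\big)\,u(s_i,\theta')\le\tfrac{1+\ep}{1-\ep}\,H(s_i)\,u(s_i,\theta').
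\end{align*}
All terms are positive, and dividing yields $r(\sigma,\theta')\ge\frac{1-\ep}{1+\ep}\,r(s_i,\theta')$. Since $r(\cdot,\theta')=r(\cdot,\theta_i)+o(1)$ uniformly on $I$, the claim follows.

\medskip
The $n+2$ vectors $\big(1,M^1_\tau(\beta_j),\dots,M^n_\tau(\beta_j)\big)\in\mathbb R^{n+1}$ are linearly dependent. Separating the positive and negative coefficients and normalizing gives two mixtures with disjoint sets of indices and equal moments. Mix each with $g_1$, using the same small $t$. Type $\tau$ bids the same score $\sigma$ at the two resulting priors. By the claim, there are $i\ne j$ such that $r(\sigma,\theta_i)$ and $r(\sigma,\theta_j)$ are both within $o(1)$ of their maxima over $I$. Let $\ep\to0$ along a sequence on which $(i,j)$ is constant and $\sigma$ converges. The limit maximizes both $r(\cdot,\theta_i)$ and $r(\cdot,\theta_j)$, a contradiction.
\end{proof}

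\end{document}
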